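# The Price of Connecting Most Pairs in a Node-Weighted Steiner Forest

Claude

*Autonomous unpublished manuscript*

We ask what it costs to connect most, rather than all, of the $k$ pairs in a node-weighted Steiner forest problem. We give a polynomial-time algorithm that connects all but an $\varepsilon$ fraction of the pairs at $(1+o(1))(\ln\ln k+\ln(1/\varepsilon))$ times the cost of the cheapest complete solution. For a fixed fraction $0<\varphi<1$, the threshold of approximability against this benchmark is $\sqrt{\varphi}\,\ln\ln k$ for the pairs of a forest and $\varphi\ln\ln k$ for the terminals of a tree. The lower bounds assume $NP\not\subseteq\tilde P$, where $\tilde P=\mathrm{DTIME}[n^{\mathrm{polylog}\,n}]$.

## 1. INTRODUCTION

Steiner problems with costs on the nodes contain set cover, and so cannot be approximated within less than a logarithmic factor unless $NP\subseteq\tilde P$ [5, 11]. Klein and Ravi [11] achieved the factor $2\ln k$ for $k$ terminals, both for trees and for more general connectivity requirements. Guha and Khuller [9] lowered the constant to about 1.35 for trees and 1.61 in general.

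In set cover, however, the logarithm is spent on the last few elements. All but an $\varepsilon$ fraction of the elements can be covered at $O(1+\ln(1/\varepsilon))$ times the cost of the best complete cover. Is the same true of connectivity? Stopping the algorithm of [11] early does not settle the matter. It leaves only $\varepsilon k$ trees, but these trees may all be small and may connect hardly any of the required pairs.

Earlier work on partial solutions compares them with the best *partial* solution, a more demanding benchmark that we do not treat here. For trees, this work gives logarithmic guarantees [2, 12, 15], and Kortsarz and Nutov [13] showed that the budgeted version has no $o(\log\log n)$-approximation unless $NP\subseteq\tilde P$. For forests, the partial problem contains densest subgraph [10], and the known ratios are polynomial even with edge costs alone [4]. Against the best *complete* solution, we know of no published guarantee better than $O(\log k)$ for connecting any constant fraction of the pairs.

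In this paper we show that the answer is neither constant nor logarithmic. It is of order $\ln\ln k$, and we determine the leading constant for every fixed fraction, both for forests and for trees.

The algorithm samples nodes according to a fractional solution and then joins them by short paths. Koutsoutis, Lerner, Levin, and Yu [14] use this outline, with sampling rate $4\ln k$, to connect all pairs. Treating the boundary of a ball as a covering constraint, one scale at a time, is familiar from online algorithms [3]. The key to our analysis is a routing plan that is fixed before any node is sampled. Under the plan, each terminal depends on the sample only $O(\log k)$ times, so a sampling rate of about $\ln\ln k$ suffices. The paths contribute only a lower-order term.

We also extend the algorithm to the network-design problems defined by proper functions.

### Preliminaries

Let $G=(V,E)$ be an undirected graph with nonnegative node costs $c(v)$. Edge costs can be accommodated by subdividing edges. We are given $k\ge3$ *pairs* of nodes, each connected in $G$. Their ends are the *terminals*. By attaching new leaves, we may assume that the terminals have zero cost. A node set $F$ *connects* two nodes if $G[F]$ contains a path between them. Let $OPT$ be the least cost of a set connecting all the pairs. The Steiner tree problem with $k$ terminals is the case in which every terminal is paired with one fixed terminal.

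We use the standard relaxation: minimize $\sum_v c(v)x_v$ over $x\in[0,1]^V$, subject to

$$x(Y)\ge 1\quad\text{whenever $Y\subseteq V$ meets every path between the ends of some pair.}\tag{1}$$

It can be solved in polynomial time, and its value is at most $OPT$.

**THEOREM 1.1.** *Let $0<\varepsilon<1$ and $\lambda=\ln\ln k+\ln(1/\varepsilon)$. There is a deterministic polynomial-time algorithm that connects all but at most $\varepsilon k$ pairs at cost at most $\alpha(\lambda)\cdot OPT$, where*

$$\alpha(\lambda)=\lambda+O\!\left(1+\frac{\lambda}{\ln(2+\lambda)}\right).$$

*A randomized version connects each individual pair with probability at least $1-\varepsilon$ and obeys the same cost bound in expectation. Given any solution $x$ of (1), both bounds hold with the cost of $x$ in place of $OPT$.*

For $\varepsilon=1/(2k)$ no pair is missed, and the ratio is $(1+o(1))\ln k$, the threshold for set cover [5]. Our concern is the other end of the range, where the following theorem gives the exact constants.

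**THEOREM 1.2.** *Fix $0<\varphi<1$, and consider either of the following tasks.*

(a) *Given $k$ pairs, connect at least $\varphi k$ of them. Put $\sigma=\sqrt\varphi$.*

(b) *Given $k$ terminals, find a tree containing at least $\varphi k$ of them. Put $\sigma=\varphi$.*

*Let $OPT$ be the cost of the cheapest complete Steiner forest or tree, respectively. For every fixed $0<\eta<\sigma$, some deterministic polynomial-time algorithm performs the task at cost at most $(\sigma+\eta)\ln\ln k\cdot OPT$ for all sufficiently large $k$. No such algorithm achieves $(\sigma-\eta)\ln\ln k\cdot OPT$ unless $NP\subseteq\tilde P$.*

The lower bound stacks set-cover instances, an idea due to Kortsarz and Nutov [13]. What we add to it is an analysis that yields the constants.

## 2. THE ALGORITHM

In this section we describe the randomized algorithm. Let $x$ satisfy (1), and let $z$ be its cost. If $z=0$, the nodes of zero cost connect every pair, so assume $z>0$. Put

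$$\mu=\max\{4,\lfloor\tfrac13\log_2(2+\lambda)\rfloor\},\qquad M=2^\mu,\qquad L=\lceil\log_M k\rceil+1,\qquad C=\left\lceil\frac{\lambda+2}{1-1/M}\right\rceil .$$

Note that $M\ge16$ and $L\le3\ln k$.

**Scales.** The algorithm uses thresholds $\tau_i=M^i\tau_0$ for $0\le i\le L$, where $\tau_0$ is one of the numbers $2^{-j}z/k$ with $0\le j<\mu$. Thus $\tau_0\le z/k$ and $\tau_L\ge z$. A node $v$ has *class* $-1$ if $c(v)\le\tau_0$. Otherwise its class is the largest $i\le L$ with $\tau_i<c(v)$. Write $\tau(v)=\tau_i$ if $v$ has class $i\ge0$, and $\tau(v)=0$ if it has class $-1$.

As $j$ varies, the nonzero values of $\tau(v)$ are less than $c(v)$ and are $z/k$ times distinct powers of two. Their sum is therefore at most $2c(v)$. By averaging, we can choose $j$ so that

$$\sum_v \tau(v)x_v\le 2z/\mu.\tag{2}$$

**Hubs.** The algorithm next runs phases $i=0,\dots,L-1$. Phase $i$ has its own cost function $c_i$, with $c_0=c$. Let $d_i(u,v)$ be the least $c_i$-cost of the interior nodes of a $u$–$v$ path, with $d_i(u,u)=0$. Thus

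$$d_i(u,w)\le d_i(u,v)+c_i(v)+d_i(v,w).\tag{3}$$

Let $B_i(a)=\{v:d_i(a,v)\le3\tau_i\}$. In phase $i$, a node is *small* if its class is at most $i$, and the *volume* of a node set $U$ is $\sum_{v\in U}c_i(v)x_v$.

At the start of each phase all nodes are unclaimed. Suppose there is a small node $h$ such that the unclaimed small nodes of $B_i(h)$ have volume at least $\tau_i/M$. Then $h$ becomes a *hub* and *claims* all these nodes. This step is repeated as long as possible.

Let $H_i$ be the set of hubs of phase $i$. Obtain $c_{i+1}$ from $c_i$ by setting the cost of every claimed node to zero. A node contributes positive volume to at most one claim in the whole run, so

$$\sum_{i=0}^{L-1}\tau_{i+1}|H_i|=M^2\sum_{i=0}^{L-1}\frac{\tau_i}{M}|H_i|\le M^2z.\tag{4}$$

Let $H_{-1}$ be the set of terminals. Fix a linear order $\prec$ on the nodes, by increasing class. Within class $i$, for $0\le i<L$, put the nodes left unclaimed in phase $i$ before those claimed in it.

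**Routes.** Only now does the algorithm make random choices. It puts each node $v$ in a sample $S$ independently with probability $q_v=\min\{1,Cx_v\}$.

**DEFINITION.** For $0\le i\le L$, a *station of phase $i$* is a pair $(a,i)$ such that $a\in H_{i-1}$ or $a$ has class $i$. Every station of phase $L$ is a *stop*. For $i<L$, the type of $(a,i)$ is given by the first of the following rules that applies, where "claimed" means claimed in phase $i$.

1. If $a$ is claimed, or $B_i(a)$ contains a claimed node of class less than $i$, the station is a *transfer*. Fix such a claimed node, and let $h$ be its hub. The next station is $(h,i+1)$.
2. Let $Z(a,i)$ consist of the nodes of $B_i(a)$ that are claimed or have class greater than $i$. If $x(Z(a,i))\ge1-1/M$, the station is a *lottery*. The next station is $(v,j)$, where $v$ is the $\prec$-first node of $Z(a,i)\cap S$ and $j$ is its class. If $Z(a,i)\cap S$ is empty, there is no next station.
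3. Otherwise the station is a *stop*.

The types of the stations and the sets $Z(a,i)$ do not depend on $S$.

The *route* of a terminal $s$ begins at $(s,0)$ and follows these rules. A transfer leads to the next phase. A lottery of phase $i$ leads either to a later phase or to a claimed node of class $i$, whose station is a transfer. Hence a route visits at most two stations in each phase, and the second of them is always a transfer. The route ends at a stop, or else it is *lost* at a lottery.

**Links.** Let $K$ consist of the terminals, the hubs, and $S$. The node of every visited station belongs to $K$. Each visited station $(a,i)$ that has a next station $(b,j)$ issues the *link* $ab$, of *level* $i$. It does so once, however many routes visit it.

Call a pair *successful* if neither of its two routes is lost. Form a multigraph on the visited stops, with one edge for each successful pair, joining the stops at which its routes end. Choose a spanning tree of each component, and root it. Let $(a,i)$ be a stop that is not a root. The edge to its parent comes from a pair $(s,t)$ such that the route of $s$ ends at $(a,i)$ and the route of $t$ ends at the parent. This stop issues the link $at$, of level $i$.

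The ends of every successful pair are now joined by a chain of links. The algorithm outputs a node set that connects the ends of every link. We construct this set in Section 3.

## 3. REALIZING THE LINKS

A link of level $i$ will be short with respect to $c_i$, but $c_i$ ignores the nodes claimed in earlier phases. The following lemma restores their costs. It rests on the degree count in a forest that underlies the algorithms of [1, 8].

**LEMMA 3.1.** *Let $X_h$, $h\in H$, be disjoint node sets, and let $w,w'$ be nonnegative cost functions that agree outside these sets. Suppose every node of $X_h$ is joined to the node $h$ by a path of $w$-cost at most $r$, ends included. If $F'$ connects the ends of each of $m$ links, then one can find in polynomial time a set $F$ that does the same and satisfies*

$$w(F)\le w'(F')+2r(|H|+m).$$

*Proof.* In $G[F']$, identify each nonempty set $F'\cap X_h$ to a supernode. Take a minimal forest that contains and connects the images of the ends of each link. For each of the $2m$ link ends, attach a new leaf to its image.

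By minimality, every node other than the new leaves now has degree at least two. In a forest, the sum of $\deg-2$ over all nodes is at most zero. Hence the degrees of the supernodes sum to at most $2|H|+2m$.

Each edge at the supernode of $X_h$, including an edge to a new leaf, has an original end in $X_h$. Join that end to $h$ by a path of cost at most $r$. Let $F$ consist of these paths and the ordinary nodes of the forest. It connects the ends of every link and has the stated cost. ■

**LEMMA 3.2.** *Suppose there are $\ell_i$ links of level $i$, each with both ends in $K$ and at $d_i$-distance at most $7\tau_i$. Then one can find in polynomial time a set connecting the ends of every link, of cost at most*

$$c(S)+5M^2z+12\sum_{i=0}^L\tau_i\ell_i .$$

*Proof.* Let $w_i$ be $c_i$ with the costs on $K$ set to zero. For $i=L,\dots,0$ we construct a set $F_i$ that serves all links of level at least $i$. Let $F_L$ be the union of shortest paths for the links of level $L$, so that $w_L(F_L)\le7\tau_L\ell_L$.

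Given $F_{i+1}$, apply Lemma 3.1 with $w=w_i$ and $w'=w_{i+1}$, where $X_h$ is the set claimed by $h\in H_i$. A claimed node costs at most $\tau_{i+1}$, and $w_i(h)=0$. The required paths thus cost at most $3\tau_i+\tau_{i+1}$, and we may take $r=2\tau_{i+1}$. Then add a shortest path for each link of level $i$. The resulting set satisfies

$$w_i(F_i)\le w_{i+1}(F_{i+1})+4\tau_{i+1}\Big(|H_i|+\sum_{j>i}\ell_j\Big)+7\tau_i\ell_i .$$

Since $M\ge16$, we have $4\sum_{i<j}\tau_{i+1}\le5\tau_j$. Summing over $i$ and using (4), we obtain

$$w_0(F_0)\le4M^2z+12\sum_j\tau_j\ell_j .$$

Finally, $c(F_0)\le w_0(F_0)+c(K)$. A hub of phase $i$ costs at most $\tau_{i+1}$, so (4) gives $c(K)\le c(S)+M^2z$. ■

## 4. THE PERFORMANCE GUARANTEE

We must show that the links are short and that routes are seldom lost. Feasibility of $x$ enters only through the following standard fact.

**LEMMA 4.1.** *Let $(s,t)$ be a pair, let $a$ be a node, and suppose $d_i(a,s)\le\theta<d_i(a,t)$. Then $x(Y_\theta)\ge1$, where*

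$$Y_\theta=\{v: d_i(a,v)\le\theta<d_i(a,v)+c_i(v)\}.$$

*In particular, $d_i(s,t)\le z$.*

*Proof.* On any $s$–$t$ path, take the first node at distance more than $\theta$ from $a$. By (3), its predecessor lies in $Y_\theta$. Hence (1) applies.

A node $v$ lies in $Y_\theta$ for an interval of values $\theta$ of length $c_i(v)$. Taking $a=s$ and integrating over $0\le\theta<d_i(s,t)$ gives the last assertion. ■

**LEMMA 4.2.** *The ends of every link of level $i$ are at $d_i$-distance at most $7\tau_i$.*

The main case is that of a stop. A route never strays far from its terminal, relative to the current scale. It stops only when $x$ is too thin to carry a unit of flow out of the surrounding ball, so the terminal's partner must lie inside that ball.

*Proof.* A link issued by a lottery has length at most $3\tau_i$. A link issued by a transfer has length at most $3\tau_i+\tau_i+3\tau_i$, because a node of class less than $i$ costs at most $\tau_i$.

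We next show that if $(a,i)$ is the first station of phase $i$ on the route of $s$, then

$$d_i(s,a)\le2\tau_i.\tag{5}$$

This holds at $(s,0)$. Suppose it holds at $(a,i)$, and let $(b,j)$ be the first station on the route with $j>i$. We have $c(a)\le\tau_{i+1}$. The route passes from $a$ to $b$ either directly, or by a lottery to a claimed node $v$ followed by a transfer. In the second case $c_{i+1}(v)=0$. Costs never increase from phase to phase, so in both cases (3) gives

$$d_j(s,b)\le 2\tau_i+\tau_{i+1}+3\tau_i+7\tau_i\le2\tau_{i+1}\le2\tau_j .$$

This proves (5).

Now let $(s,t)$ be a pair such that the route of $s$ ends at the stop $(a,i)$. A stop is the first station of its phase on the route, so (5) applies. We show that $d_i(a,t)\le3\tau_i$. For $i=L$ this follows from (3), since $c(s)=0$ and $d_L(s,t)\le z\le\tau_L$.

Let $i<L$, and suppose that $d_i(a,t)>3\tau_i$. For every $\theta\in[2\tau_i,3\tau_i]$, Lemma 4.1 gives $x(Y_\theta)\ge1$, and $Y_\theta\subseteq B_i(a)$. The ball $B_i(a)$ is the union of $Z(a,i)$ and the set $U$ of its unclaimed small nodes. Integrating over $\theta$ yields

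$$\tau_i\le\tau_i\,x(Z(a,i))+\sum_{v\in U}c_i(v)x_v .$$

The first term is less than $(1-1/M)\tau_i$, because the station is a stop. The second is less than $\tau_i/M$, because $a$ is small and the selection of hubs has ended. This is a contradiction. ■

**LEMMA 4.3.** *Each route is lost with probability at most $\varepsilon/2$.*

*Proof.* Let $P(a,i)$ be the probability that a route started at $(a,i)$ is lost. It is zero at a stop. At a transfer, it equals the value at the next station.

Consider a route started at $(v,j)$, where $v$ has class $j$. We claim that it depends only on the random choices for nodes after $v$ in the order $\prec$. Lotteries of phases after $j$ involve only nodes of class greater than $j$. The route meets a lottery of phase $j$ only if $v$ is unclaimed in that phase, and this lottery involves only claimed nodes of class $j$ and nodes of greater class. This proves the claim.

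On the other hand, whether $v$ wins a given lottery depends only on $v$ and the nodes before it. Hence at a lottery with $Z=Z(a,i)$ we have

$$P(a,i)=\prod_{u\in Z}(1-q_u)+\sum_{v\in Z}q_v\Big(\prod_{u\in Z,\;u\prec v}(1-q_u)\Big)P(v,\operatorname{class}(v)).\tag{6}$$

The first term is at most $e^{-Cx(Z)}\le\pi$, where $\pi=e^{-\lambda-2}$. The coefficients in the sum add up to at most one. Every possible next station is a transfer of phase $i$ or belongs to a later phase.

By backward induction on $i$, it follows that $P(a,i)\le(L-i-1)\pi$ at transfers and $P(a,i)\le(L-i)\pi$ at all stations. Finally,

$$L\pi\le 3\ln k\cdot\frac{\varepsilon}{e^2\ln k}\le\frac\varepsilon2 .\qquad ■$$

*Proof of Theorem 1.1.* By Lemma 4.3, each pair is successful with probability at least $1-\varepsilon$.

Each visited station issues at most one link. So $\ell_i$ is at most $|H_{i-1}|$ plus the number of sampled nodes of class $i$. Using (4) and $\tau_0|H_{-1}|\le2z$, we get

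$$\sum_i\tau_i\ell_i\le2z+M^2z+\sum_{v\in S}\tau(v).$$

By Lemmas 3.2 and 4.2, the output costs at most

$$Q(S)=\sum_{v\in S}\big(c(v)+12\tau(v)\big)+(17M^2+24)z .$$

By (2),

$$\mathbf E\,Q(S)\le\big(C(1+24/\mu)+17M^2+24\big)z.\tag{7}$$

Here $C=\lambda+O(1+\lambda/M)$, $M\ge\mu=\Omega(\ln(2+\lambda))$, and $M^2\le256+(2+\lambda)^{2/3}$. This proves the randomized statement.

For the deterministic statement, run the construction with $\varepsilon'=\varepsilon/(2\lambda+2)$ in place of $\varepsilon$. This adds $\ln(2\lambda+2)$ to $\lambda$, so the right side $Q'$ of (7) still has the claimed form. Let $R(S)$ count the lost routes among the $2k$ ends of the pairs, and put

$$\Phi(S)=\frac{Q(S)}{Q'}+\frac{2R(S)}{\varepsilon k}.$$

Since $\mathbf E\,R(S)\le\varepsilon'k$, we have $\mathbf E\,\Phi(S)\le1+1/(\lambda+1)\le2$.

The function $Q$ is affine in the indicator vector of $S$, and (6) is valid for arbitrary independent sampling probabilities. We can therefore compute the expectation of $\Phi$ after fixing any of the random choices. Fix them one at a time, never increasing this expectation. The resulting set has $R(S)\le\varepsilon k$ and $Q(S)\le(1+1/(\lambda+1))Q'$. This proves the theorem. ■

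## 5. CONNECTING A FIXED FRACTION

In this section we prove Theorem 1.2. The square root in task (a) arises because a pair needs both of its ends. If we keep a random fraction $p$ of a forest, we can count on only a fraction $p^2$ of its pairs.

*Proof of the upper bounds.* We may assume $\sigma+\eta\le1$. We may also assume that no node costs more than $OPT$: try each possible cost of the most expensive node of an optimal solution, delete all costlier nodes, and keep the best outcome. In task (b), pair every terminal with one fixed terminal, the *root*.

Let $\gamma>0$ be a small constant, to be chosen below. Theorem 1.1 gives a forest $F$ of cost at most $(1+o(1))\ln\ln k\cdot OPT$ that connects at least $(1-\gamma)k$ pairs. In task (a), mark both ends of each of these pairs. In task (b), mark only the end that was paired with the root. By attaching zero-cost leaves, we may assume that no node has two marks. Let $b=\lceil\gamma k\rceil$.

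We cut each tree of $F$ into pieces, much as in the proof of the spider decomposition in [11]. Hang the tree from any node. While it has at least $b$ unassigned marks, take a deepest node $v$ whose subtree has at least $b$ of them. Starting from $v$, add subtrees of its children one at a time until the number of unassigned marks reaches $b$. That number is then less than $2b$. Assign these marks to the piece so formed, and delete the chosen subtrees, leaving $v$ in the tree. What remains of the tree at the end is its *leftover* piece, which receives the remaining marks.

At most $2/\gamma$ pieces are cut off in all, and each duplicates one node. So the costs of all pieces sum to at most $c(F)+(2/\gamma)OPT$. Let each cut-off piece be a *group*. Combine the leftover pieces into groups with fewer than $2b$ marks each, all but one of which have at least $b$ marks. There are at most $2/\gamma+1$ groups in all.

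Given a selection of groups, call a marked pair *kept* if all its marks belong to selected groups. Buy the selected groups. While some kept pair is unconnected, add a shortest path for it, at cost at most $OPT$. In task (a), each added path joins two previously unconnected pieces of the same tree of $F$. In task (b), it joins a further piece of the root's tree to the root. In both cases at most $2/\gamma+1$ paths are added.

To see that a good selection exists, select each group independently with probability $p=\sigma+\eta/4$. Let $p'=p^2$ in task (a) and $p'=p$ in task (b), so that $p'>\varphi$. The number $X$ of kept pairs has mean at least $p'(1-\gamma)k$. A pair shares a group with at most $4b$ pairs, itself included, so the variance of $X$ is at most $4bk$. For small $\gamma$ and large $k$, Chebyshev's inequality gives

$$\Pr[X<\varphi k]\le\zeta:=\frac{8\gamma}{(p'(1-\gamma)-\varphi)^2}.$$

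Choose $\gamma$ so small that $\zeta<1$ and $p/(1-\zeta)\le\sigma+\eta/2$. Conditioned on $X\ge\varphi k$, the expected cost of the selected groups is at most $p/(1-\zeta)$ times the cost of all groups. Hence some selection connects at least $\varphi k$ pairs at total cost at most

$$(\sigma+\eta/2)\,c(F)+O(OPT/\gamma).$$

For large $k$ this is at most $(\sigma+\eta)\ln\ln k\cdot OPT$. The number of groups is bounded by a constant, so the algorithm can try every selection. ■

For the lower bounds we use the theorem of Feige [5] in the following form. *If, for some constant $\beta>0$, unit-cost set cover on $N$ elements can be approximated within $(1-\beta)\ln N$ for all large $N$ in deterministic quasi-polynomial time, then $NP\subseteq\tilde P$.*

*Proof of the lower bounds.* Suppose an algorithm achieves $(\sigma-\eta)\ln\ln k$. Put $\psi=\sigma-\eta/2$. Choose constants $g$ and $\beta>0$ such that

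$$(\sigma-\eta)(1+2/g)\le(1-\beta)\psi .$$

Choose a constant $n_0>1/\varphi$. In task (a), require also that $\varphi-1/n_0\ge\psi^2$.

Take a set-cover instance with $N$ elements and optimum $s$, where $N$ is large, and let $D=\lceil(\ln N)^g\rceil$. We cover the elements in rounds. Suppose that $n\ge n_0$ elements are uncovered at the start of a round.

Take the nodes of a complete $n$-ary tree of depth $D$, and call them *junctions*. They have zero cost. The children of each junction stand for the $n$ uncovered elements. For each junction $u$ of depth $i<D$ and each set of the instance, create a node of cost $n^{-i}$. Join it to $u$ and to the children of $u$ that stand for elements of the set. There are no other edges.

The terminals are the $n^D$ junctions of depth $D$. In task (a), every two distinct terminals form a pair. The instance has quasi-polynomial size. Using an optimal cover at every junction shows that $OPT\le Ds$. Moreover,

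$$\ln\ln k\le\ln(2D\ln N)\le(1+2/g)\ln D.$$

So the algorithm returns a set $F$ with

$$c(F)\le(1-\beta)\,\psi\,Ds\ln D.\tag{8}$$

Add all the junctions to $F$. Call a junction *live* if $F$ connects it to the top junction, and let $a_i$ be the fraction of the junctions of depth $i$ that are live. A child of $u$ is live exactly when $u$ is live and some set chosen at $u$ contains the child's element. Thus $1=a_0\ge a_1\ge\dots\ge a_D$.

Two connected terminals that are not live descend from the same junction of depth one. In task (b), the returned tree has more than a $1/n$ fraction of the terminals, so they are live and $a_D\ge\varphi$. In task (a), the fraction of pairs connected is at most $a_D^2+1/n$. In both cases $a_D\ge\psi$.

Give each live junction $u$ of depth $i<D$ the weight $n^{-i}$. The total weight is $\sum_{i<D}a_i\ge\psi D$. Let $m_u$ be the number of sets chosen at $u$, and let $e_u$ be the fraction of the $n$ elements that they miss. The weighted sum of the $m_u$ is at most $c(F)$. The weighted sum of the $e_u$ is $\sum_{i<D}(a_i-a_{i+1})\le1$. By (8), the weighted averages are at most $(1-\beta)s\ln D$ and $1/(\psi D)$, respectively.

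Since $(1-\beta)/(1-\beta/2)+\beta/4<1$, Markov's inequality gives a junction with

$$m_u\le(1-\beta/2)\,s\ln D\qquad\text{and}\qquad e_u\le\frac{4}{\beta\psi D}.$$

Among the junctions satisfying the second condition, take one with the fewest sets. Add these sets to the cover. This ends the round.

Fewer than $n_0$ elements remain after at most

$$1+\frac{\ln N}{\ln(\beta\psi D/4)}=(1+o(1))\frac{\ln N}{\ln D}$$

rounds. Cover them with one set each. The resulting cover has at most $(1-\beta/2+o(1))\,s\ln N$ sets and is found in quasi-polynomial time. By Feige's theorem, $NP\subseteq\tilde P$. This completes the proof of Theorem 1.2. ■

## 6. GENERAL NETWORK-DESIGN PROBLEMS

In this section we extend Theorem 1.1 to the framework of Goemans and Williamson [8]. A function $f:2^V\to\{0,1\}$ is *proper* if $f(V)=0$, if $f(U)=f(V\setminus U)$ for all $U$, and if a disjoint union of sets of value zero has value zero. We assume that $f$ can be evaluated in polynomial time.

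The terminals are now the nodes $v$ with $f(\{v\})=1$. Let $A$ be the set of terminals, and let $k=|A|\ge3$. The axioms imply that $f(U)=f(U\cap A)$. A *solution* is a subgraph containing $A$ in which every component has value zero. We assume that one exists and let $OPT$ be the least cost of one. Every solution pays for $A$, so we may take the terminals to have zero cost.

Finding a solution amounts to partitioning $A$ into parts of value zero and connecting each part. The following theorem finds such a partition and connects most of it.

**THEOREM 6.1.** *Let $f$ be proper, and let $\varepsilon$, $\lambda$, and $\alpha$ be as in Theorem 1.1. In polynomial time one can find a partition of $A$ into parts of value zero, a representative of each part, and a subgraph of cost at most $\alpha(\lambda)\cdot OPT$ that connects all but at most $\varepsilon k$ terminals to their representatives.*

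*Proof.* Let $x\in[0,1]^V$ equal one on $A$. For $U\subseteq A$, let $\kappa(U)$ be the least value of $x(Y)$ over the node sets $Y$ that meet every path from $U$ to $A\setminus U$. Consider the linear program that minimizes the cost of $x$ subject to $\kappa(U)\ge f(U)$ for all $U\subseteq A$. If $f(U)=1$, every solution contains a path from $U$ to $A\setminus U$. So the value of the program is at most $OPT$.

The function $\kappa$ is symmetric and submodular. To see this, form a hypergraph on $A\cup E$ with one hyperedge of capacity $x_v$ for each node $v$. This hyperedge consists of the edges at $v$, together with $v$ itself if $v\in A$. Then $\kappa(U)$ is the least capacity of a cut with one side meeting $A$ exactly in $U$. Such a partial minimization of a cut function preserves both properties, and it can be evaluated by a maximum-flow computation.

A symmetric submodular function has a Gomory–Hu tree, computable in polynomial time (see [7]). This is a tree on $A$ with the following property. Let $U_e$ be one side of the tree edge $e$. Then for distinct $s,t\in A$, the minimum of $\kappa(U)$ over the sets $U$ separating $s$ from $t$ equals the least $\kappa(U_e)$ along the $s$–$t$ path of the tree.

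We use this tree as Gabow, Goemans, and Williamson [6] do for edge capacities. If $\kappa(U_e)<f(U_e)$ for some $e$, we have found a violated constraint. Otherwise delete the tree edges with $\kappa(U_e)<1$, and call the remaining components *parts*. Both sides of a deleted edge have value zero. The complement of a part in $A$ is a disjoint union of such sides, so each part has value zero.

Every set $U$ separating two terminals of the same part has $\kappa(U)\ge1$. A set with $f(U)=1$ is not a union of parts, so it separates two such terminals. Hence $x$ is feasible.

This is a polynomial-time separation procedure, so the ellipsoid method finds an optimal $x$. Form its parts, choose a representative of each, and pair every terminal with its representative. Then $x$ satisfies (1) for these $k$ pairs, and Theorem 1.1 applies. ■

## 7. CONCLUSIONS AND OPEN PROBLEMS

We have shown that giving up a small constant fraction of the pairs reduces the logarithm in node-weighted network design to $\ln\ln k$. Unless $NP\subseteq\tilde P$, it cannot be reduced to a constant, as it can for set cover. In both the algorithm and the lower bound, $\ln\ln k$ arises as the logarithm of the number of cost scales that a terminal must cross.

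The error term in Theorem 1.1 decays slowly, and its constants are large. Can $\alpha(\lambda)$ be replaced by $\lambda+O(1)$? Our algorithm also needs a fractional solution in order to place its hubs. It would be interesting to reach the ratio $O(\log\log k)$ for forests by a greedy choice of spiders.

Finally, the bound of Theorem 6.1 is the same for every proper function. For which families of proper functions can the term $\ln\ln k$ be dropped?
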